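# Optimal peak time rebates for a rational consumer with a Gaussian private load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consumer who is paid for reductions from a baseline has a reason to inflate it. This paper determines the best voluntary demand response program when the consumer privately knows his expected load in each of $n$ periods. Programs may use reports, penalties, random calls and nonlinear payments. The private profile is Gaussian with any nonsingular covariance, the discomfort function is known, smooth and convex, and consumption bounds are ignored. It is proved that finite menus of linear contracts come arbitrarily close to the optimum over all programs. For quadratic discomfort and known supply costs, the optimum is attained, and its rebate prices and baseline weights are given by optimally stopping an Ornstein–Uhlenbeck process. This also yields the most efficient program without an expected deficit. No penalty is needed if the consumer knows his load in advance. With a single peak event and separable quadratic discomfort, the optimum induces baseline manipulation exactly when the private peak load is correlated with earlier loads. Finally, for $n\ge2$ and among smooth densities with negative definite log-Hessian, the Gaussian is the only one for which linear menus are optimal for all quadratic discomfort functions and supply costs.

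## 1. Introduction

Demand response (DR) lets a system operator (SO) buy load reductions when energy is expensive. In a peak time rebate (PTR) program, the reduction is measured from a baseline computed from the consumer's own meter readings. The SO then faces two difficulties. It pays for low loads that would have occurred anyway, and it gives the consumer a reason to raise the readings that form the baseline [1]. Vuelvas and Ruiz [2] solve the consumer's problem when the baseline is the previous reading. They leave open the design of a mechanism that accounts for voluntary participation, incentives, budget balance and efficiency. That design problem is the subject of this paper.

Several remedies have been proposed since. In [3, 4], the consumer reports a baseline, and the inflation is controlled by a small probability of call. In [5], the cost of DR is bounded within a class of self-reporting mechanisms with linear rewards and penalties. In [6], a constant mean baseline is learned from consumers who look a fixed number of days ahead. Manipulation of given averaging rules is analyzed in [7]. Astier and Léautier [8] show that an incentive compatible PTR is equivalent to variable critical peak pricing, and they study enrollment in it. These works do not determine the best mechanism when the whole load profile is private.

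The obstacle is that a load profile is multidimensional. With one private parameter, optimal contracts follow from first-order conditions under a regularity assumption [9], and they can often be offered as menus of linear contracts [10]. With several parameters, explicit solutions are known in special cases [11], but the global incentive constraints typically bind [12]. Even a uniform distribution on a square leads to a delicate free boundary problem [13]. It is shown here that this obstacle disappears for Gaussian loads. The contributions are the following.

- For a Gaussian profile and a known smooth convex discomfort function, the optimum over all dynamic programs equals that of a variational problem without global incentive constraints. Finite menus of linear contracts approach it (Theorem 3.2).
- For quadratic discomfort and known supply costs, the optimal program is obtained from an optimal stopping problem (Theorem 4.1). Its penalty-free form, its budget-balanced form and its baseline weights are derived (Corollaries 4.2–4.4).
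- Within a class of smooth log-concave densities, the optimality of linear menus characterizes the Gaussian (Theorem 4.5).

The main analytic tool is the convex envelope method of Alvarez, Lasry and Lions [14]. Chambolle, Goldman and Novaga [15] used it to prove convexity of minimizers of variational problems in Gauss space, and Steps 3–6 of Appendix A adapt their argument to a participation constraint. The idea that an optimal contract may induce falsification appears, for one private parameter, in [16]. The idea of underweighting manipulable data appears, for linear rules, in [17].

Section 2 describes the setting. Section 3 solves the general problem and Section 4 treats quadratic utility. Section 5 gives examples and Section 6 concludes. The proofs are in the appendices.

## 2. Setting

There are periods $t=1,\dots,n$ and a fixed retail price $p$. The SO reads the consumption $q=(q_1,\dots,q_n)\in\mathbb R^n$. Unlike in [2], no bounds are imposed on $q$.

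**Definition 2.1.** The *normal load*, which is consumed in the absence of a program, is $q^*=z+\theta$. The *profile* $z\in\mathbb R^n$ is known to the consumer at enrollment. The SO knows only its law $\mu$, which has a positive continuous density $f$. The *shock* $\theta$ is square integrable with mean zero, and the consumer privately learns $\theta_t$ at the start of period $t$.

A public signal $r_t$, such as an event announcement, is also observed at the start of period $t$. The marginal supply cost in that period is $p+v_t$, where $v$ is a bounded function of $r=(r_1,\dots,r_n)$. The variables $z$, $\theta$ and $r$ are independent.

### 2.1. Utility function

As in [2], the load requirement is additive, so the utility is $G(q-q^*)$. An adjustment $x=q-q^*$ costs the consumer, net of the retail bill, the *discomfort*
$$c(x)=G(0)-G(x)+p\sum_t x_t .$$

**Assumption 2.2.** The function $c$ is known to the SO. It is convex with an $L$-Lipschitz gradient, $\min c=c(0)=0$, and $c(x)\to\infty$ as $|x|\to\infty$. There are constants $\kappa_0,\kappa_1>0$ such that, almost surely, $-v\cdot x-c(x)\le\kappa_0-\kappa_1c(x)$ for all $x$.

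This assumption is in force throughout. It holds for the *quadratic* discomfort $c(x)=\frac12x^\top\Gamma x$ with $\Gamma$ positive definite, where the off-diagonal entries describe load shifting. If $v\ge0$, it also holds for the *saturated* utility of [2]. There, period $t$ contributes $\gamma x_t^2/2$ if $x_t\le p/\gamma$, and $px_t-p^2/(2\gamma)$ otherwise.

### 2.2. Rebate definition

**Definition 2.3.** A *program* is a procedure to which the SO commits. It may exchange messages at enrollment and in each period, draw lotteries, and react to signals and readings. It ends with a total rebate $R$, which may be negative.

A *plan* specifies the consumer's messages and consumption as functions of what he has observed, with $q$ square integrable and $R$ integrable. All profiles have the same plans, including those that stay out and receive $R=0$. The program recommends to each $z$, measurably, a plan that attains the *gain*
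$$u(z)=\max_{\text{plans}}E\,[R-c(q-z-\theta)]\ \ge 0. \tag{1}$$
The program is *penalty-free* if $R\ge0$ under every plan.

Every program is therefore voluntary, and the consumer is fully forward-looking.

**Definition 2.4.** A *linear contract* pays $R=a-\lambda\cdot q$. Here $a$ is a constant, and $\lambda$ is a square integrable function of $r$ and of an independent lottery that is shown to the consumer once he has signed. In a *linear menu*, the consumer signs one linear contract from a list at enrollment, or stays out.

A deterministic linear contract with $\lambda_n=p_2>0$ can be written as $R=p_2(b-q_n)$, with a baseline $b$ that is affine in the earlier readings.

## 3. General problem formulation

Under the recommended plans, the welfare created by a program and the mean gain of the consumer are
$$W=\int E[-v\cdot x-c(x)]\,d\mu,\qquad U=\int u\,d\mu .$$
The SO saves $W-U$, net of rebates. For $\alpha>0$, the design problem is
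$$\Phi(\alpha)=\sup_{\text{programs}}\ (W-\alpha U). \tag{2}$$
The case $\alpha=1$ maximizes the SO's saving. A value $\alpha<1$ also gives weight $1-\alpha$ to the consumer.

**Definition 3.1.** A *response* is a square integrable random vector $x$ in which each $x_t$ is a function of $(r_1,\dots,r_t,\omega)$, for some random element $\omega$ independent of $r$. Let
$$H_0(\xi)=\sup\{E[-v\cdot x-c(x)]:\ x\text{ is a response},\ E\nabla c(x)=\xi\},$$
with $\sup\emptyset=-\infty$, and let $H$ be the upper semicontinuous hull of $H_0$. For nonnegative, locally Lipschitz $u$, let
$$J_\alpha(u)=\int\big(H(\nabla u)-\alpha u\big)\,d\mu . \tag{3}$$

The first-order condition of the consumer gives $\nabla u=E\nabla c(x)$. Maximizing (3) takes account of this condition and ignores all other incentive constraints. The main result is that nothing is lost by ignoring them.

**Theorem 3.2.** *Let $\mu$ be Gaussian with mean $\bar q$ and positive definite covariance $\Sigma$, and let $\alpha>0$. Under Assumption 2.2:*

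*(a) The maximum of $J_\alpha$ over all nonnegative locally Lipschitz functions is attained by a convex Lipschitz function.*

*(b) $\Phi(\alpha)=\max J_\alpha$.*

*(c) For every $\varepsilon>0$, some finite linear menu has $W-\alpha U\ge\Phi(\alpha)-\varepsilon$.*

The proof is in Appendix A. Under these assumptions, nonlinear baselines such as "high $X$ of $Y$", penalties for deviating from a report, and reports made after enrollment cannot improve on linear menus. The Gaussian law enters through one property: $\nabla\log f$ is affine.

## 4. Problem formulation for quadratic utility

In this section $c(x)=\frac12x^\top\Gamma x$ and $v\ne0$ is deterministic. This corresponds to the case of [2] in which the call is certain. Full efficiency would create the welfare $W^*=\frac12v^\top\Gamma^{-1}v$. In Sections 4.1 and 4.2, $\mu$ is Gaussian as in Theorem 3.2.

### 4.1. Optimal program

Let $M=\Gamma^{-1}\Sigma^{-1}$ and let $B$ be a standard Brownian motion in $\mathbb R^n$. Consider the process
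$$dZ_s=-M(Z_s-\bar q)\,ds+\sqrt2\,\Gamma^{-1/2}dB_s,\qquad Z_0=z.$$
It moves in the space of whole profiles, and its time $s$ is unrelated to the billing periods. Define
$$u_\alpha(z)=\sup_{\tau}E\,[\,v\cdot(Z_\tau-z)-\alpha\tau\,], \tag{4}$$
where $\tau$ ranges over the integrable stopping times of $B$. Let $N=\{u_\alpha=0\}$, and let $\tau_z$ be the first time at which $Z$ is in $N$.

**Theorem 4.1.** *The function $u_\alpha$ is the unique maximizer of $J_\alpha$. It is convex, Lipschitz and continuously differentiable. The set $N$ is convex, nonempty and different from $\mathbb R^n$, and $\tau_z$ attains (4).*

*The supremum (2) is attained by the menu in which profile $z$ signs the deterministic contract*
$$\lambda(z)=v-E\big[e^{-\tau_zM^\top}\big]v,\qquad a(z)=u_\alpha(z)+\lambda(z)\cdot z-\tfrac12\lambda(z)^\top\Gamma^{-1}\lambda(z), \tag{5}$$
*and consumes $q=q^*-\Gamma^{-1}\lambda(z)$. Every optimal program induces this consumption almost surely.*

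The proof is in Appendix B. Profiles in $N$ receive the null contract, and the others are called *participants*. The last statement shows that a random call which affects consumption is strictly suboptimal.

The following three corollaries are proved in Appendix C. The first restores the absence of penalties that is characteristic of PTR.

**Corollary 4.2.** *If $\theta=0$, the single rebate function*
$$R^o(q)=\sup_z\,[a(z)-\lambda(z)\cdot q]$$
*is nonnegative, needs no messages, and attains $\Phi(\alpha)$.*

*If $\theta$ is bounded, let $d=\sup_z\operatorname{ess\,sup}\lambda(z)\cdot\theta$. The penalty-free menu of contracts $(a(z)+d-\lambda(z)\cdot q)^+$ induces the optimal consumption and has value $\Phi(\alpha)-\alpha d$.*

The second combines the four properties asked for in [2].

**Corollary 4.3.** *There is $\alpha^*\in(0,1)$ for which the program of Theorem 4.1 balances the budget in expectation, that is, $W=U$. This program maximizes $W$ among all programs with $W\ge U$. Its welfare is strictly less than $W^*$.*

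### 4.2. Optimal baseline

Let $n\ge2$, $\Gamma=\gamma I$ and $v=(0,\dots,0,\bar v)$ with $\bar v>0$. Thus $n-1$ baseline periods precede one peak event, as in [2]. Put $K(z)=E\big[e^{-\tau_z\Sigma^{-1}/\gamma}\big]$.

**Corollary 4.4.** *Each participant is paid $p_2(b-q_n)$, where*
$$p_2=\bar v(1-K_{nn})\in(0,\bar v),\qquad b=\frac{a}{p_2}+\sum_{t<n}\beta_tq_t,\qquad \beta_t=\frac{K_{tn}}{1-K_{nn}} .$$
*His adjustments are $x_t=p_2\beta_t/\gamma$ for $t<n$ and $x_n=-p_2/\gamma$. Moreover:*

*(a) All participants leave their consumption before the event unchanged if and only if $z_n$ is independent of $(z_1,\dots,z_{n-1})$.*

*(b) Suppose that all variances equal $\sigma^2$, and that the correlations between periods $s\neq t$ are all equal to $\rho$, or all equal to $\rho^{|s-t|}$, with $0<\rho<1$. Then every $\beta_t$ is positive and $\sum_t\beta_t<1$. If $n=2$, then $\beta_1<\rho$.*

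*(c) If $\bar v\le2p$, the same menu is optimal for the saturated utility.*

In case (b), every participant inflates every baseline reading, and yet his total consumption falls. The optimal weights sum to less than one, so an average of past readings is not an optimal baseline. For two periods, the optimal weight is also smaller than the regression coefficient $\rho$.

### 4.3. Non-Gaussian loads

The next result, proved in Appendix D, shows that the Gaussian assumption cannot be weakened to log-concavity.

**Theorem 4.5.** *Let $n\ge2$, $\theta=0$ and $\alpha=1$. Let $f=e^{-V}$, where $V\in C^2(\mathbb R^n)$ has a positive definite Hessian everywhere. The supremum over linear menus equals $\Phi(1)$ for every positive definite $\Gamma$ and every deterministic $v\neq0$ if and only if $\mu$ is Gaussian.*

## 5. Numerical examples

Two periods are considered, with $\gamma=0.05$ and $p=0.26$ dollars per kWh as in [2]. Let $\bar v=p$, $\theta=0$ and $\alpha=1$, so that $W^*=0.676$ dollars. The two loads have the same mean, standard deviation $\sigma$ and correlation $\rho$. All values come from closed formulas.

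### 5.1. Incentives analysis

By (5), each optimal price vector is an average of the vectors $v-e^{-\tau M^\top}v$ over the law of $\tau_z$. Table 1 lists the contracts given by fixed values of $\tau$.

| $\tau$ | $p_2$ (dollars/kWh) | $\beta_1$ | $x_1$ (kWh) | $x_2$ (kWh) |
|---|---|---|---|---|
| 0.01 | 0.032 | 0.78 | 0.50 | −0.65 |
| 0.1 | 0.151 | 0.58 | 1.76 | −3.02 |
| 0.5 | 0.228 | 0.14 | 0.65 | −4.55 |
| 1 | 0.252 | 0.03 | 0.16 | −5.04 |

*Table 1. Contracts for fixed $\tau$, with $\sigma=2$ kWh and $\rho=0.8$.*

Short times give a low price and nearly the regression baseline. Long times give nearly the full price and a fixed baseline. Manipulation is largest between these extremes.

### 5.2. Uncertainty variation

Let households differ more and more in size, so that $\sigma\to\infty$, while the standard deviation of $z_1-z_2$ stays at 1 kWh.

A program that induces no manipulation has $x_1=0$, so its gain depends only on $z_2$. Apply identity (D.1) in one dimension to $u/\gamma$, with $k=\bar v/\gamma$. The SO then saves at most $W^*\Pr\{\sigma m(\zeta)<\bar v/\gamma\}$. Here $\zeta$ is standard normal and $m$ is the ratio of its distribution function to its density. This bound tends to zero.

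In contrast, the manipulable rebate $\frac{\bar v}{2}\big(q_1-\frac{\bar v}{2\gamma}-q_2\big)^+$ has gain $\frac{\bar v}2(z_1-z_2)^+$. Half of the consumers respond, and each of them creates welfare $W^*/2$. For every $\sigma$, the SO saves
$$\frac{W^*}{4}-\frac{\bar v}{2\sqrt{2\pi}}\approx0.117\text{ dollars}.$$
Ruling out manipulation can therefore reduce the SO's saving by an unbounded factor.

## 6. Conclusions

For a Gaussian private profile and a known discomfort function, linear menus approach the optimum over all voluntary programs. For quadratic discomfort and known supply costs, one stopping problem determines who participates, the rebate price and the baseline. The optimal baseline can be manipulated. The SO accepts this because earlier readings reduce its payments for loads that were low anyway.

Three questions remain open. The first is the design when the discomfort function is also private. The second is the effect of bounds on consumption. The third is the exact penalty-free optimum when shocks arrive after enrollment, which Corollary 4.2 determines only to within $\alpha d$.

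## Appendix A. Proof of Theorem 3.2

The following standard fact is used several times.

**(F)** A sequence of convex functions that is bounded in $L^1(\mu)$ has a locally uniformly convergent subsequence. Under such convergence, the gradients converge almost everywhere.

**Step 1: properties of $H$.** Two responses can be mixed by an independent coin, so $H_0$ and $H$ are concave. Smoothness and $\min c=0$ give $|\nabla c|^2\le2Lc$. Hence
$$H(\xi)\le\kappa_0-\frac{\kappa_1}{2L}|\xi|^2. \tag{A.1}$$
The response $x=0$ gives $H(0)\ge0$. Since $c$ is convex and coercive, the range of $\nabla c$ contains a ball around zero. Thus zero is interior to the domain $\{H>-\infty\}$. In the interior of this domain, $H$ is continuous and equals $H_0$.

**Step 2: upper bound.** Fix a program. The payoff of a fixed plan in (1) is a differentiable function of $z$, with $L$-Lipschitz gradient $E\nabla c(q-z-\theta)$. Therefore $u+L|z|^2/2$ is a finite supremum of convex functions, and $u$ is locally Lipschitz.

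The payoff of the plan recommended to $z$ touches $u$ from below at $z$. So $\nabla u(z)=E\nabla c(x)$ wherever $u$ is differentiable. The adjustment $x$ is a response, with $\omega$ consisting of $\theta$ and all lotteries. It follows that
$$W-\alpha U\le J_\alpha(u). \tag{A.2}$$
This step does not use the Gaussian assumption.

**Step 3: a regularized problem.** Put $C=-H$, and for $0<\varepsilon\le1$ let
$$\underline C_\varepsilon(\xi)=\min_\zeta\Big[C(\zeta)+\frac{|\xi-\zeta|^2}{2\varepsilon}\Big].$$
These functions are convex with $1/\varepsilon$-Lipschitz gradient, and they increase to $C$ as $\varepsilon\downarrow0$. Convolve $\underline C_\varepsilon$ with an even mollifier of radius $\varepsilon$ and add $\varepsilon|\xi|^2$. The result $C_\varepsilon$ is smooth and satisfies
$$\underline C_\varepsilon\le C_\varepsilon\le C+\varepsilon(1+|\xi|^2),\qquad 2\varepsilon I\preceq D^2C_\varepsilon\preceq\Lambda I,\qquad\Lambda=2\varepsilon+1/\varepsilon .$$
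In particular $C_\varepsilon\ge-\kappa_0$, and $\liminf C_\varepsilon(\xi_\varepsilon)\ge C(\xi)$ whenever $\xi_\varepsilon\to\xi$ as $\varepsilon\to0$.

Consider
$$I_\varepsilon(w)=\int\Big[C_\varepsilon(\nabla w)+\alpha w+\frac{(w^-)^2}{2\varepsilon}+\frac\varepsilon2\big(w-|z|^4\big)^2\Big]d\mu$$
on the Hilbert space of functions with $w,\nabla w\in L^2(\mu)$. This functional is convex, continuous and coercive, so it has a minimizer $w_\varepsilon$. The minimizer weakly solves $Qw=F(z,w)$, where
$$Qw=\frac{\operatorname{div}\big(f\,\nabla C_\varepsilon(\nabla w)\big)}{f}=\operatorname{tr}\big(D^2C_\varepsilon(\nabla w)D^2w\big)-\Sigma^{-1}(z-\bar q)\cdot\nabla C_\varepsilon(\nabla w),$$
$$F(z,w)=\alpha+\frac{\min(w,0)}{\varepsilon}+\varepsilon\big(w-|z|^4\big).$$
The equation is uniformly elliptic with smooth coefficients, and $F$ is locally Lipschitz with linear growth in $w$. Interior regularity for such scalar equations [18, Chapter 4] gives $w_\varepsilon\in C^2$. Note that $F$ is jointly concave, and that its slope in $w$ is at least $\varepsilon$.

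**Step 4: comparison.** Let $w_1,w_2\in W^{2,\infty}_{\rm loc}\cap L^2(\mu)$ satisfy $Qw_1\ge F(z,w_1)$ and $Qw_2\le F(z,w_2)$ almost everywhere. The claim is that $w_1\le w_2$.

Put $\psi=(w_1-w_2)^+$ and let $\eta$ be a smooth cutoff function. Subtract the two inequalities, multiply by $\eta^2\psi$ and integrate by parts. This gives
$$\varepsilon\int\eta^2\psi^2d\mu\le\int\big(-2\varepsilon\eta^2|\nabla\psi|^2+2\Lambda\eta\psi|\nabla\eta||\nabla\psi|\big)d\mu\le\frac{\Lambda^2}{2\varepsilon}\int\psi^2|\nabla\eta|^2d\mu .$$
Letting $\eta\uparrow1$ with $\sup|\nabla\eta|\to0$ yields $\psi=0$.

Apply the claim to $w_1=|z|^2-A$ and $w_2=w_\varepsilon$. The function $Qw_1$ does not depend on $A$ and grows at most quadratically in absolute value. Meanwhile $F(z,w_1)\le\alpha+\varepsilon(|z|^2-A-|z|^4)$. For large $A$ the hypotheses hold, so
$$w_\varepsilon\ge|z|^2-A. \tag{A.3}$$

**Step 5: $w_\varepsilon$ is convex.** Write $w=w_\varepsilon$ and let $\hat w$ be its convex envelope. By (A.3), $|z|^2-A\le\hat w\le w$, so $\hat w\in L^2(\mu)$.

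Because $w$ grows superlinearly, each $z$ is a finite convex combination $\sum_it_iz_i$ with $t_i>0$ and $\hat w(z)=\sum_it_iw(z_i)$. A supporting plane of $\hat w$ at $z$, with slope $\xi$, touches $w$ at every $z_i$. Hence $\nabla w(z_i)=\xi$ for all $i$. By (A.3), the points $z_i$ stay bounded when $z$ does. For every vector $y$,
$$\hat w(z+y)\le\sum_it_i\,w(z_i+y), \tag{A.4}$$
with equality at $y=0$. Adding (A.4) for $y$ and $-y$ bounds the second differences of $\hat w$ by a constant times $|y|^2$, locally uniformly. Since $\hat w$ is convex, it belongs to $W^{2,\infty}_{\rm loc}$.

Wherever $\hat w$ is twice differentiable, $\nabla\hat w(z)=\xi$, and (A.4) gives $D^2\hat w(z)\preceq\sum_it_iD^2w(z_i)$. For a fixed gradient, the first-order term of $Q$ is affine in $z$. Together with the concavity of $F$, this gives
$$Q\hat w(z)\le\sum_it_i\,Qw(z_i)=\sum_it_i\,F(z_i,w(z_i))\le F(z,\hat w(z)).$$
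Step 4 now yields $w\le\hat w$. Hence $w$ is convex.

**Step 6: the limit.** Let $u\ge0$ be bounded and locally Lipschitz, with $J_\alpha(u)>-\infty$. By (A.1), $\nabla u\in L^2(\mu)$. Therefore
$$I_\varepsilon(w_\varepsilon)\le I_\varepsilon(u)\le-J_\alpha(u)+O(\varepsilon).$$
The integrand of $I_\varepsilon(w)$ is at least
$$C_\varepsilon(\nabla w)+\alpha w^++\frac{(w^-)^2}{4\varepsilon}-\alpha^2\varepsilon .$$
Taking $u=0$ shows that $w_\varepsilon$ is bounded in $L^1(\mu)$ and that $w_\varepsilon^-\to0$ in $L^2(\mu)$. By (F), a subsequence converges to a convex function $u^o\ge0$. Fatou's lemma gives $-J_\alpha(u^o)\le\liminf I_\varepsilon(w_\varepsilon)\le-J_\alpha(u)$.

If $u$ is unbounded and $J_\alpha(u)>-\infty$, then $J_\alpha(\min(u,j))\to J_\alpha(u)$ as $j\to\infty$, by dominated convergence. So $u^o$ maximizes $J_\alpha$.

**Step 7: bounded slopes.** The set $S=\{H\ge0\}$ is compact and convex, and it contains zero. Let $\tilde u$ be the supremum of the affine minorants of $u^o$ with slope in $S$. Then $0\le\tilde u\le u^o$, and the subgradients of $\tilde u$ lie in $S$.

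Where $\nabla u^o\in S$, the two functions have the same value and gradient. At almost every other point, $H(\nabla\tilde u)\ge0>H(\nabla u^o)$. Thus $\tilde u$ is a convex Lipschitz maximizer, which proves (a).

**Step 8: linear menus.** Fix $\delta\in(0,1)$ and let $u=(1-\delta)\tilde u$. Concavity and $J_\alpha(0)\ge0$ give $J_\alpha(u)\ge(1-\delta)\max J_\alpha$. The slopes of $u$ lie in $(1-\delta)S$. This compact set is interior to the domain of $H$, so $H=H_0$ is continuous on it.

Let $\ell_0=0$, and let $\ell_1,\ell_2,\dots$ be the tangent planes of $u$ at a dense sequence of differentiability points. The functions $u_j=\max_{i\le j}\ell_i$ increase to $u$, and their gradients converge almost everywhere. Hence $J_\alpha(u_j)\to J_\alpha(u)$.

For each $i\le j$, let $\xi_i$ be the slope of $\ell_i$. Choose a response $x^i$ with $E\nabla c(x^i)=\xi_i$ and welfare at least $H(\xi_i)-\delta$. The SO draws its random element as a lottery independent of $(z,\theta,r)$, and sets $\lambda^i=-\nabla c(x^i)$.

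In every realization, $x^i$ maximizes $-\lambda^i\cdot x-c(x)$. The consumer knows $x^i_t$ and $\theta_t$ in period $t$, so $q=z+\theta+x^i$ is an optimal plan under the contract $a_i-\lambda^i\cdot q$. Since $E[\lambda^i\cdot\theta]=0$, this contract is worth
$$a_i+\xi_i\cdot z+E[-\lambda^i\cdot x^i-c(x^i)].$$
Choose $a_i$ so that this equals $\ell_i(z)$. The resulting menu has gain $u_j$ and satisfies $W-\alpha U\ge J_\alpha(u_j)-\delta$. Together with (A.2), this proves (b) and (c). ∎

**Remark.** Steps 3–6 also apply when $z\cdot\nabla u$ is added to the integrand of (3). The function $F$ then acquires the concave term $n-z\cdot\Sigma^{-1}(z-\bar q)$. By (A.1), $C_\varepsilon(\xi)-z\cdot\xi$ is bounded below by $-\mathrm{const}\,(1+|z|^2)$ uniformly in $\varepsilon$, which suffices in Step 6. Consequently, the convexity constraint can be dropped in the monopolist's problem of [12] when types are Gaussian on $\mathbb R^n$. This holds for any lower semicontinuous convex cost $C$ that is finite at zero and grows at least quadratically.

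## Appendix B. Proof of Theorem 4.1

By Jensen's inequality,
$$H(\xi)=W^*-\tfrac12(\xi+v)^\top\Gamma^{-1}(\xi+v),$$
and only the deterministic response $x=\Gamma^{-1}\xi$ attains this value. By strict concavity, two maximizers of $J_\alpha$ have the same gradient. Since $\alpha>0$, they coincide. Let $u$ be the maximizer, which is convex and Lipschitz by Theorem 3.2. Until (4) is established, $N$ and $\tau_z$ refer to the zero set of $u$.

**Optimality conditions.** Put $w=u+v\cdot z$. The generator of $Z$ is
$$\mathcal Lw=\operatorname{tr}(\Gamma^{-1}D^2w)-M(z-\bar q)\cdot\nabla w=f^{-1}\operatorname{div}(f\,\Gamma^{-1}\nabla w).$$
Nonnegative test functions can be added to $u$ anywhere, and small ones of either sign can be added outside $N$. In the sense of distributions, this gives
$$\mathcal Lw\le\alpha\ \text{ on }\mathbb R^n,\qquad\mathcal Lw=\alpha\ \text{ outside }N. \tag{B.1}$$
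The measure $D^2w$ is positive semidefinite, and (B.1) bounds $\operatorname{tr}(\Gamma^{-1}D^2w)$ by a locally bounded function. Hence $w\in W^{2,\infty}_{\rm loc}\subset C^1$. Also $N\ne\mathbb R^n$, because $\mathcal L(v\cdot z)=-v\cdot M(z-\bar q)$ is unbounded above. In particular, uniqueness gives $\Phi(\alpha)>J_\alpha(0)=0$.

**Stopping representation.** Itô's formula holds for $W^{2,\infty}_{\rm loc}$ functions of a nondegenerate diffusion [19, Section 2.10], and $\nabla w$ is bounded. So for every stopping time $\tau$ and every $T<\infty$,
$$E\,w(Z_{\tau\wedge T})\le w(z)+\alpha E[\tau\wedge T], \tag{B.2}$$
with equality for $\tau=\tau_z$. The function $\chi(z)=(z-\bar q)^\top\Gamma(z-\bar q)$ satisfies $\mathcal L\chi=2n-2(z-\bar q)^\top\Sigma^{-1}(z-\bar q)\le2n$. Hence
$$E\,\chi(Z_{\tau\wedge T})\le\chi(z)+2nE[\tau\wedge T]. \tag{B.3}$$

If $\tau$ is integrable, (B.3) gives uniform integrability, and $T\to\infty$ is allowed in (B.2). Since $w\ge v\cdot z$, the result is
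$$u(z)\ge E[v\cdot(Z_\tau-z)-\alpha\tau].$$
For $\tau_z$, the equality in (B.2), the Lipschitz property of $w$ and (B.3) give
$$\alpha E[\tau_z\wedge T]\le\mathrm{const}\,\big(1+\sqrt{E[\tau_z\wedge T]}\big),$$
with a constant independent of $T$. Thus $\tau_z$ is integrable and $N$ is nonempty. Letting $T\to\infty$ gives $u(z)=E[v\cdot(Z_{\tau_z}-z)-\alpha\tau_z]$. Therefore $u=u_\alpha$.

**Prices.** Start the process at $z'$ with the same Brownian motion, and stop it at $\tau_z$. The two paths differ by $e^{-sM}(z'-z)$. This difference is bounded, because $M$ is similar to a positive definite matrix. Hence
$$u(z')\ge u(z)+v\cdot\big(Ee^{-\tau_zM}-I\big)(z'-z),$$
which shows that $\nabla u(z)=-\lambda(z)$.

**Implementation.** Under the contract (5) intended for $z$, the best adjustment is $-\Gamma^{-1}\lambda(z)$. A consumer with profile $z'$ obtains
$$u(z)-\lambda(z)\cdot(z'-z)\le u(z'), \tag{B.4}$$
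with equality when $z=z'$. So the menu has gain $u$ and value $J_\alpha(u)=\Phi(\alpha)$.

Finally, any optimal program has gain $u$, by (A.2) and uniqueness. It must also attain equality in Jensen's inequality for almost every $z$. This determines its consumption. ∎

## Appendix C. Proofs of Corollaries 4.2–4.4

**Proof of Corollary 4.2.** The list (5) contains the null contract, so $R^o\ge0$. When $\theta=0$, exchanging suprema and using (B.4) gives $\sup_q[R^o(q)-c(q-z)]=u_\alpha(z)$. The supremum is attained at $q=z-\Gamma^{-1}\lambda(z)$, which proves the first statement.

For the second, $d$ is finite because $\lambda$ and $\theta$ are bounded, and $d\ge0$ because of the null contract. Let profile $z$ sign any contract $(a,\lambda)$ of the modified menu. In every realization, $c\ge0$ and (B.4) give
$$(a+d-\lambda\cdot q)^+-c(x)\le\big(a+d-\lambda\cdot q-c(x)\big)^+\le\big(u_\alpha(z)+d-\lambda\cdot\theta\big)^+ .$$
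The last bracket is nonnegative and has mean $u_\alpha(z)+d$. The intended contract and consumption attain this bound. Thus $W$ is unchanged and $U$ rises by $d$. ∎

**Proof of Corollary 4.3.** Write $W_\alpha$ and $U_\alpha$ for the values at the optimum. Since $\Phi>0$, one has $U_\alpha\le W^*/\alpha$. Let $\|\xi\|^2=\int\xi^\top\Gamma^{-1}\xi\,d\mu$. Strong concavity gives
$$J_\alpha(u_\alpha)-J_\alpha(u_{\alpha'})\ge\tfrac12\|\nabla u_\alpha-\nabla u_{\alpha'}\|^2 .$$
Adding the same inequality with $\alpha$ and $\alpha'$ exchanged yields
$$\|\nabla u_\alpha-\nabla u_{\alpha'}\|^2\le(\alpha-\alpha')(U_{\alpha'}-U_\alpha).$$
So $W_\alpha=W^*-\frac12\|\nabla u_\alpha+v\|^2$ is continuous in $\alpha$. The function $\Phi$ is finite and convex, hence continuous. Therefore $U_\alpha=(W_\alpha-\Phi(\alpha))/\alpha$ is continuous.

At $\alpha=1$, $W_1-U_1=\Phi(1)>0$. Testing $J_\alpha$ with $(k-v\cdot z)^+$ for large $k$ shows that $W_\alpha\ge\Phi(\alpha)\to W^*$ as $\alpha\to0$. Thus $\nabla u_\alpha\to-v$ in $L^2(\mu)$. If $U_\alpha$ stayed bounded along a sequence $\alpha\to0$, then (F) would give a nonnegative convex function on $\mathbb R^n$ with gradient $-v$. No such function exists. Hence $U_\alpha\to\infty$, and $W_{\alpha^*}=U_{\alpha^*}$ for some $\alpha^*\in(0,1)$. The same impossibility gives $W_{\alpha^*}<W^*$.

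Any program with $W\ge U$ satisfies
$$(1-\alpha^*)W\le W-\alpha^*U\le\Phi(\alpha^*)=(1-\alpha^*)W_{\alpha^*}.\qquad∎$$

**Proof of Corollary 4.4.** For a participant, $0<\tau_z<\infty$ almost surely. So $K$ is symmetric with eigenvalues in $(0,1)$, and the formulas follow from (5). Write $P=\Sigma^{-1}$.

(a) If $z_n$ is independent of the other loads, then $P$ and $K$ are block diagonal, and every $\beta_t$ is zero. Conversely, suppose that $\lambda_t\equiv0$ for all $t<n$. Then $w=u_\alpha+\bar vz_n$ depends only on $z_n$. Outside $N$, equation (B.1) reads
$$w''-\big(P(z-\bar q)\big)_n\,w'=\alpha\gamma,\qquad w'=\bar v-p_2>0 .$$
So $(P(z-\bar q))_n$ depends only on $z_n$. This means $P_{nt}=0$ for $t<n$, which is independence.

(b) In both models, $P$ is irreducible, with nonpositive off-diagonal entries and positive row sums. For $s>0$, the matrix $e^{-sP}$ therefore has positive entries. So does the vector
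$$\mathbf 1-e^{-sP}\mathbf 1=\int_0^se^{-s'P}P\mathbf 1\,ds' .$$
Hence $K_{tn}>0$ and $\sum_{t\le n}K_{tn}<1$, which are the first two claims.

For $n=2$, the eigenvalues of $P/\gamma$ are $g_\pm=1/(\gamma\sigma^2(1\pm\rho))$. Put $y_\pm=1-Ee^{-g_\pm\tau_z}$. Then $\beta_1=(y_--y_+)/(y_-+y_+)$. Strict concavity of $1-e^{-s}$ gives $y_-/y_+<g_-/g_+=(1+\rho)/(1-\rho)$, that is, $\beta_1<\rho$.

(c) Given a response $x$, let $x'_t=\min(x_t,p/\gamma)$. The quadratic discomfort has the same gradient at $x'$ as the saturated one has at $x$. Since $v\ge0$, the welfare of $x'$ is at least that of $x$. So the saturated $H$ is at most the quadratic $H$, and (A.2) bounds every program by the quadratic optimum.

On the other hand, $K-I/2$ has norm at most $1/2$. Hence $x_t=\bar vK_{tn}/\gamma\le p/\gamma$ for $t<n$, while $x_n\le0$. Every contract in the menu thus keeps its optimal adjustment and its value under the saturated utility. ∎

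## Appendix D. Proof of Theorem 4.5

Sufficiency is Theorem 3.2. For necessity, assume that linear menus approach $\Phi(1)$ for all $\Gamma$ and $v$. Write $J=J_1$.

**Step 1: smooth functions cannot beat convex ones.** Let $u\ge0$ be such that $u+\frac12z^\top\Gamma z$ is convex, and offer the rebate
$$R(q)=\inf_{z}[u(z)+c(q-z)].$$
Then $R(q)-c(q-z)\le u(z)$. Equality holds when $\Gamma q$ is a subgradient of $u+\frac12z^\top\Gamma z$ at $z$. This program has gain $u$, adjustment $\Gamma^{-1}\nabla u$ almost everywhere, and value $J(u)$.

The value of a linear contract is affine in $z$, so a linear menu has a convex gain. Let $\Psi$ be the supremum of $J$ over nonnegative convex functions. By (A.2) and the hypothesis, no program has a value above $\Psi$.

Take a nonnegative $\varphi\in C_c^\infty$, and choose $\eta\in(0,1)$ with $\eta D^2\varphi\succeq-\Gamma$. For every convex $u\ge0$, the first paragraph and concavity give
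$$\Psi\ge J((1-\eta)u+\eta\varphi)\ge(1-\eta)J(u)+\eta J(\varphi).$$
Taking the supremum over $u$ yields $J(\varphi)\le\Psi$.

**Step 2: flexibility in one direction.** Fix a unit vector $e$ and $k>0$. Apply Step 1 with $v=ke$ and $\Gamma^{-1}=ee^\top+\delta(I-ee^\top)$. The resulting $J$ is at most
$$J^e(u)=\int\Big(-k\,\partial_eu-\tfrac12(\partial_eu)^2-u\Big)d\mu,$$
and $J(\varphi)\to J^e(\varphi)$ as $\delta\to0$. Thus $J^e(\varphi)$ is at most the supremum of $J^e$ over nonnegative convex functions.

By truncation, cutoff and mollification, this bound extends to the class $\mathcal U$ of nonnegative $u\in L^1(\mu)$ with $\partial_eu\in L^2(\mu)$. The supremum over convex functions is attained, by (F) and Fatou's lemma. Hence $J^e$ has a convex maximizer on $\mathcal U$.

**Step 3: the maximizer.** Write $z=se+y$ with $y\perp e$, and let a prime denote $\partial_s$. Define
$$h(s,y)=\frac{1}{f(s,y)}\int_{-\infty}^sf(s',y)\,ds'=\int_0^\infty \exp\big(V(s,y)-V(s-s',y)\big)\,ds' .$$
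An integrable log-concave density decays exponentially, so $h$ is finite and continuous. Strict convexity of $V$ makes $h$ strictly increasing in $s$, and $h\to\infty$ as $s\to\infty$. Also $h'=1+hV'$.

Put $g=\min(h,k)$. Then $(gf)'=f$ where $h<k$, and $(gf)'=kf'$ where $h>k$. Completing the square and integrating $-gu'f$ by parts on each line gives, for $u\in\mathcal U$,
$$J^e(u)=\tfrac12\int(k-g)^2d\mu-\tfrac12\int(u'+k-g)^2d\mu-\int_{\{h>k\}}u\,(f-kf')\,dz. \tag{D.1}$$
The boundary terms vanish along suitable sequences, because $ugf$ is integrable on almost every line. From $h'\ge0$ one gets $hf'\le f$, and so $f-kf'>0$ on $\{h>k\}$.

The continuous function
$$u^k(s,y)=\int_s^\infty(k-h(s',y))^+ds'$$
belongs to $\mathcal U$, since $\int u^kd\mu=\int h(k-h)^+d\mu\le k^2/4$. It is the only element of $\mathcal U$ for which the last two terms of (D.1) vanish. By Step 2 it is convex. Hence its zero set $\{h\ge k\}$ is convex, for every $k>0$ and every $e$.

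**Step 4: the level sets are flat.** The function $s_k(y)=\inf\{s:h(s,y)\ge k\}$ is convex on $e^\perp$ and is never $+\infty$. It is therefore either finite everywhere or identically $-\infty$. It is finite for large $k$.

Let $s_0(y)$ be the mode of $f(\cdot,y)$. For $s\ge s_0$ one has $h(s,y)\ge s-s_0$, so $s_k\le s_0+k$. The same argument in the direction $-e$, with a large constant $k'$, gives a finite concave function that is at least $s_0-k'$. A finite concave function lies below an affine one. So $s_0(y)\le\nu\cdot y+\mathrm{const}$ for some $\nu\perp e$.

Each finite function $s_k(y)-\nu\cdot y$ is thus convex and bounded above, and hence constant. Consequently $h$ depends only on $s-\nu\cdot y=(e-\nu)\cdot z$. The same is true of $\partial_eV=(h'-1)/h$.

**Step 5: conclusion.** By Step 4, for each $e$ the direction of $D^2V(z)e$ does not depend on $z$. Every vector is then an eigenvector of $D^2V(0)^{-1}D^2V(z)$. So $D^2V(z)$ is a scalar multiple of $D^2V(0)$.

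Choose linear coordinates in which $D^2V(0)=I$. The mixed derivatives of $V$ vanish, so $V=\sum_iV_i(z_i)$, and $V_i''(z_i)=V_j''(z_j)$ for all $z$. Since $n\ge2$, these second derivatives are constant. Thus $V$ is quadratic and $\mu$ is Gaussian. ∎
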